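# Sharp Error Estimates for Least Squares Reconstruction of Hamiltonian Systems without a Stability Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the least squares method of Wu, Qin and Xiu, which reconstructs a Hamiltonian system from $K$ random data pairs in an $N$-dimensional space of gradient fields. Its known error estimate requires $K/\log K$ to exceed a multiple of the supremum of the inverse Christoffel function. We prove an estimate for the same method that holds for every $K$ and for arbitrary errors in the derivative data. The probability that the Gram matrix has a small eigenvalue is replaced by the expected number of small eigenvalues divided by $K$. This removes the logarithm from the sampling condition. For polynomial Hamiltonians on a cube, where the known estimate needs $K\gtrsim N^2\log N$, we obtain a remainder of order $(N/K)^2$, times an explicit logarithmic factor, throughout $N\le K\le N^2$. For $N\le K\le cN^2$ this order is optimal among all methods.

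**Key words.** Hamiltonian systems, data-driven discovery, least squares, random sampling, Christoffel function

## 1. Introduction

Governing equations are now often inferred from data by regression on a dictionary of functions [6]. For a Hamiltonian system it is natural to fit the Hamiltonian $H$ itself, because the fitted system then has a conserved energy. This has been done with neural networks [13], with kernels [15], and with linear least squares by Wu, Qin and Xiu [21].

The main theorem of [21] concerns the least squares fit $\nabla\widetilde H$ from an $N$-dimensional space $\mathbb V$ of gradient fields, computed at $K$ independent random states. Suppose that $|\nabla H|\le L$ and that the derivative data have errors at most $\tau_\infty$. Let $e_{\mathbb V}$ be the best approximation error and $\mathscr K_N$ the supremum of the inverse Christoffel function of $\mathbb V$. Theorem 3.4 of [21] states that, for $r>0$, the fit truncated at length $L$ satisfies

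$$
\mathbb E\|\nabla H-\mathbf T_L(\nabla\widetilde H)\|^2\le\Big(1+\frac{8\lambda}{\log K}\Big)e_{\mathbb V}^2+\frac{8L^2}{K^r}+8N\tau_\infty^2, \tag{1.1}
$$

provided that

$$
\mathscr K_N\le\lambda\frac K{\log K},\qquad \lambda=\frac{3\log(3/2)-1}{2+2r}. \tag{1.2}
$$

This extends a theorem of Cohen, Davenport and Leviatan [9]. For polynomials and uniform samples on a cube, the setting of the experiments in [21], condition (1.2) means $K\gtrsim N^2\log N$.

Several refinements are known. Under a condition like (1.2), bounded noise can be treated without the factor $N$ [7, 18]. If the sampling distribution may be chosen, far fewer samples suffice [8, 10]; see the surveys [1, 17]. Stochastic gradient iterations in an orthonormal basis avoid the logarithm for independent noise, but the resulting bounds still require $K\gtrsim\mathscr K_N$ [16]. For uniform samples, quadratic growth of $K$ is essentially necessary for polynomial least squares to be stable [22].

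A second line of work gives up stability [12, 14]. The result closest to ours is that of Mourtada, Vaškevičius and Zhivotovskiy [19, Theorem 1]. For exact scalar data it bounds the error of truncated least squares by $e_{\mathbb V}^2+8L^2N/(K+1)$, for every space. Its leave-one-out proof uses independent, identically distributed data pairs, and its remainder decays only like $N/K$.

In this paper we prove a single estimate, Theorem 3.3, that contains both kinds of bounds up to absolute constants. It concerns the same estimator and the same samples as (1.1), and the derivative errors may depend on the entire sample. It has three consequences.

1. For every $K$, the error is at most $e_{\mathbb V}^2+4\tau_\infty^2+CL^2N/K$.
2. If $K\ge64\mathscr K_N$, with no logarithm, the factor of $e_{\mathbb V}^2$ is $1+20\mathscr K_N/K$ and the remainder is exponentially small in $K/\mathscr K_N$.
3. For polynomials on a cube in $\mathbb R^{2d}$ and $N\le K\le N^2$, the factor is $1+\varepsilon$ and the remainder has order
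$$
L^2\Big(\frac NK\Big)^2\Big(1+\log\min\Big\{\frac KN,\frac{N^2}K\Big\}\Big)^{2d-1}.
$$

Section 4 gives corresponding lower bounds, valid for all reconstruction methods. In the third case they match the logarithmic factor as well.

## 2. Preliminaries

### 2.1. Hamiltonian Systems

The unknown system is

$$
\frac{d\mathbf u}{dt}=\mathbf J^{-1}\nabla H(\mathbf u),\qquad 
\mathbf J=\begin{pmatrix}\mathbf 0&\mathbf I_d\\-\mathbf I_d&\mathbf 0\end{pmatrix}, \tag{2.1}
$$

on a domain $D\subset\mathbb R^{2d}$ with a probability measure $\omega$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $\mathbb L^2_\omega$. The Hamiltonian belongs to the weighted Sobolev space $\mathbb H^1_\omega(D)$ and satisfies $|\nabla H|\le L$ almost everywhere.

### 2.2. Data and Problem Setup

The data are $K$ pairs

$$
\{\mathbf x_i,\dot{\mathbf x}_i\},\qquad \dot{\mathbf x}_i=\mathbf J^{-1}\nabla H(\mathbf x_i)+\boldsymbol\tau_i,\qquad 1\le i\le K,
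$$

where the states $\mathbf x_i$ are independent with law $\omega$. The errors $\boldsymbol\tau_i$ typically come from numerical differentiation. They need not be centered or independent, and each may depend on all the states. We set

$$
\tau^2=\mathbb E\,\frac1K\sum_{i=1}^K|\boldsymbol\tau_i|^2 .
$$

The hypothesis $|\boldsymbol\tau_i|\le\tau_\infty$ of [21] implies $\tau\le\tau_\infty$.

## 3. The Main Method

### 3.1. Algorithm

Let $\mathbb W\subset\mathbb H^1_\omega(D)$ be finite dimensional, and let $\mathbb V=\nabla\mathbb W$ have dimension $N\ge1$ in $\mathbb L^2_\omega$. Following [21], we take

$$
\nabla\widetilde H\in\operatorname*{argmin}_{\mathbf v\in\mathbb V}\sum_{i=1}^K|\mathbf J\dot{\mathbf x}_i-\mathbf v(\mathbf x_i)|^2. \tag{3.1}
$$

If the minimizer is not unique, any measurable choice is allowed. With $\mathbf T_L(\mathbf y)=L\mathbf y/\max\{|\mathbf y|,L\}$, define

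$$
\mathcal E=\mathbb E\|\nabla H-\mathbf T_L(\nabla\widetilde H)\|^2,\qquad e_{\mathbb V}=\min_{\mathbf v\in\mathbb V}\|\nabla H-\mathbf v\|.
$$

The truncated field need not be a gradient. The Hamiltonian structure can be restored without further data. Choose a subspace $\mathbb W'\subset\mathbb H^1_\omega(D)$ such that $\mathbb V'=\nabla\mathbb W'$ is closed. Let $\widehat H\in\mathbb W'$ be such that $\nabla\widehat H$ is the orthogonal projection of $\mathbf T_L(\nabla\widetilde H)$ onto $\mathbb V'$.

**Proposition 3.1.** *We have $\mathbb E\|\nabla H-\nabla\widehat H\|^2\le e_{\mathbb V'}^2+\mathcal E$. If $D$ is a bounded connected Lipschitz domain and $\omega$ is uniform, then also*
$$
\mathbb E\min_{C\in\mathbb R}\|H-\widehat H-C\|^2\le C_D\,(e_{\mathbb V'}^2+\mathcal E).
$$

*Proof.* Decompose $\nabla H-\nabla\widehat H$ along $\mathbb V'$ and its orthogonal complement. The first component is the projection of $\nabla H-\mathbf T_L(\nabla\widetilde H)$, and the second has norm $e_{\mathbb V'}$. The last assertion follows from the Poincaré inequality. ∎

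In the uniform case one may take $\mathbb W'=\mathbb H^1(D)$, which gives $e_{\mathbb V'}=0$. One may also take polynomials of arbitrarily high degree. Then $\widehat H$ is smooth and is conserved by the reconstructed system. It therefore suffices to estimate $\mathcal E$.

### 3.2. Analysis

#### 3.2.1. Assumptions

We assume no relation between $K$ and $\mathbb V$. For the analysis, fix an orthonormal basis $\nabla\phi_1,\dots,\nabla\phi_N$ of $\mathbb V$, and let $\Psi(\mathbf x)$ be the $2d\times N$ matrix with these columns. Put

$$
\mathbf B(\mathbf x)=\Psi(\mathbf x)^\top\Psi(\mathbf x),\qquad k(\mathbf x)=\operatorname{tr}\mathbf B(\mathbf x)=\sum_{j=1}^N|\nabla\phi_j(\mathbf x)|^2,\qquad \mathbf A=\frac1K\sum_{i=1}^K\mathbf B(\mathbf x_i).
$$

Then $\int\mathbf B\,d\omega=\mathbf I$ and $\int k\,d\omega=N$. The quantity $\mathscr K_N=\sup_Dk\ge N$ is allowed to be infinite.

#### 3.2.2. Stability

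Condition (1.2) makes it unlikely that the Gram matrix $\mathbf A$ has any small eigenvalue. We allow small eigenvalues and count them. Let $\nu_\theta\le N$ be the number of eigenvalues of $\mathbf A$ smaller than $\theta$.

**Lemma 3.2.** *For $0<\theta<1$ and $\beta_\theta=1-\theta+\theta\log\theta$,*
$$
\mathbb E\nu_\theta\le N\exp(-\beta_\theta K/\mathscr K_N). \tag{3.2}
$$
*Moreover,*
$$
\mathbb E\nu_{1/2}\le5000\int_Dk\,\min\{1,k/K\}^2\,d\omega. \tag{3.3}
$$

*Proof.* For (3.2) we use the argument of Ahlswede and Winter [2]. We may assume $\mathscr K_N<\infty$. Put $s=-\log\theta/\mathscr K_N$. Convexity gives $\exp(-s\mathbf B)\preceq\mathbf I-(1-\theta)\mathbf B/\mathscr K_N$. Applying the Golden–Thompson inequality once for each sample, we obtain
$$
\mathbb E\operatorname{tr}\exp(-sK\mathbf A)\le N\big(1-(1-\theta)/\mathscr K_N\big)^K.
$$
Each eigenvalue below $\theta$ contributes at least $\exp(-sK\theta)$ to the trace. This proves (3.2).

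For (3.3), let
$$
\mathbf B_0=\mathbf B\,1_{k\le K},\qquad \Sigma=\int\mathbf B_0\,d\omega,\qquad \mathbf X_i=\Sigma-\mathbf B_0(\mathbf x_i),\qquad \mathbf Z=\frac1K\sum_i\mathbf X_i .
$$
Since $\mathbf I-\mathbf A\preceq(\mathbf I-\Sigma)+\mathbf Z$, Weyl's inequalities bound $\nu_{1/2}$ by the total number of eigenvalues of $\mathbf I-\Sigma$ and of $\mathbf Z$ that exceed $1/4$. Hence
$$
\nu_{1/2}\le4\int_{k>K}k\,d\omega+256\operatorname{tr}\mathbf Z^4.
$$
Independence and the inequality $\operatorname{tr}(\mathbf X_1\mathbf X_2\mathbf X_1\mathbf X_2)\le\operatorname{tr}(\mathbf X_1^2\mathbf X_2^2)$ give
$$
\mathbb E\operatorname{tr}\mathbf Z^4\le K^{-3}\,\mathbb E\operatorname{tr}\mathbf X_1^4+3K^{-2}\operatorname{tr}\big[(\mathbb E\mathbf X_1^2)^2\big].
$$
By convexity, $\mathbb E\operatorname{tr}\mathbf X_1^4\le16\int\operatorname{tr}\mathbf B_0^4\,d\omega\le16K\int_{k\le K}k^3d\omega$.

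Also $\mathbb E\mathbf X_1^2\preceq\int k\mathbf B_0\,d\omega$. For each unit eigenvector $\mathbf v$ of the last matrix, apply Jensen's inequality to the probability measure $\mathbf v^\top\mathbf B\mathbf v\,d\omega$. Summing over an eigenbasis gives $\operatorname{tr}[(\mathbb E\mathbf X_1^2)^2]\le\int_{k\le K}k^3d\omega$. Thus $\mathbb E\operatorname{tr}\mathbf Z^4\le19K^{-2}\int_{k\le K}k^3d\omega$, and (3.3) follows. ∎

#### 3.2.3. Error bound

Our main result shows that each small eigenvalue costs only $O(L^2/K)$, however small it is.

**Theorem 3.3.** *For every $K\ge1$, $0<\theta\le1/2$ and $0\le\kappa\le\theta K/32$,*
$$
\mathcal E\le\Big(1+\frac{10\kappa}{\theta K}\Big)e_{\mathbb V}^2+\frac2\theta\,\tau^2+\frac{2^{11}L^2}{\theta K}\Big(\mathbb E\nu_\theta+\int_{k>\kappa}k\,d\omega\Big). \tag{3.4}
$$

*Proof.* The proof is given in Appendix A. ∎

The parameters $\theta$ and $\kappa$ do not enter the algorithm, so the following bounds hold simultaneously.

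**Corollary 3.4.** *Let $C_0=2^{12}$.*

*(a) For every $K$,*
$$
\mathcal E\le e_{\mathbb V}^2+4\tau^2+2C_0L^2\frac NK .
$$

*(b) If $K\ge64\mathscr K_N$, then*
$$
\mathcal E\le\Big(1+\frac{20\mathscr K_N}K\Big)e_{\mathbb V}^2+4\tau^2+C_0L^2\frac NK\exp\Big(-\frac{1-\log2}2\,\frac K{\mathscr K_N}\Big).
$$

*(c) There is an absolute constant $C$ such that, for every $K$ and $0<\varepsilon\le1$,*
$$
\mathcal E\le(1+\varepsilon)e_{\mathbb V}^2+4\tau^2+\frac{CL^2}{\varepsilon^2K}\int_Dk\,\min\{1,k/K\}^2d\omega .
$$

*Proof.* Take $\theta=1/2$. For (a), use $\kappa=0$ and $\nu_\theta\le N$. For (b), use $\kappa=\mathscr K_N$ and (3.2). For (c), use $\kappa=\varepsilon K/64$, the bound (3.3), and $1_{k>\kappa}\le(64/\varepsilon)^2\min\{1,k/K\}^2$. ∎

**Remark 3.1.** Suppose that (1.2) holds and $K\ge1024$. Then (b) applies, and its last term is at most $64L^2K^{-1.4(1+r)}$, compared with $8L^2K^{-r}$ in (1.1). We have not optimized the constants. In particular, the first term has $20$ where (1.1) has $8$.

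**Remark 3.2.** The results extend to $K$ independent, identically distributed trajectories with $J+1$ dependent states each. Let $\omega$ be the average of the laws of these states. Regard each trajectory as one sample, and stack the values of $\nabla H$ and $\Psi$ along it with weight $(J+1)^{-1/2}$. The proofs of Lemma 3.2 and of (A.2) below apply to vector-valued functions on any probability space, and (A.1) remains true for the stacked vectors. The function $k$ is then replaced by its trajectory average, which is at most $\mathscr K_N$.

## 4. Examples

Two examples show that the estimates are sharp. A *method* is any measurable, possibly randomized, map from the data to a vector field $\widehat{\mathbf f}$. It may use $\omega$, $\mathbb V$ and $L$. Its error is $\mathbb E\|\nabla H-\widehat{\mathbf f}\|^2$.

### Example 1: Piecewise linear Hamiltonians

Let $\omega$ be uniform on $(0,1)^{2d}$. Let $\mathbb W$ consist of the continuous functions of $x_1$ that are affine on each of $N$ equal intervals. Then $k\equiv N=\mathscr K_N$.

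**Proposition 4.1.** *Let $K\ge N$. For every method, each of the following occurs for some Lipschitz $H$ with $|\nabla H|\le L$.*

*(i) The data are exact, $e_{\mathbb V}=0$, and the error is at least $L^2(1-1/N)^K$.*

*(ii) The data errors have a prescribed length $\tau\le L$, $e_{\mathbb V}=0$, and the error is at least $\tau^2$.*

*(iii) The data are exact, and the error is at least $e_{\mathbb V}^2+\frac{L^2N}{16K}\ge(1+\frac N{16K})e_{\mathbb V}^2$.*

*Proof.* For (i), give $H$ independent symmetric slopes $\pm L$ on the intervals. An interval contains no sample with probability $(1-1/N)^K$, and its slope is then independent of the data.

For (ii), both $H=\tau x_1$ and $H=-\tau x_1$ are compatible with the data $\dot{\mathbf x}_i=0$.

For (iii), let $\alpha^2=N/(4K)$ and draw independent symmetric signs $\xi_1,\dots,\xi_N$. Divide each interval into equal pieces so short that a given piece contains a sample with probability at most $\alpha^2/4$. Given the signs, assign to the pieces of interval $j$ independent slopes $\pm L$ with mean $\alpha L\xi_j$. The average of $e_{\mathbb V}^2$ is at most $L^2(1-\alpha^2)$.

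Each observed piece of interval $j$ carries mutual information at most $\alpha^2$ about $\xi_j$. Pinsker's inequality therefore gives
$$
\mathbb E\big(\mathbb E[\xi_j\mid\text{data}]\big)^2\le2\alpha^2K/N=1/2 .
$$
On an unobserved piece, the posterior mean of the slope is $\alpha L\,\mathbb E[\xi_j\mid\text{data}]$. Hence the average error of any method is at least $L^2(1-\alpha^2/2-\alpha^2/4)$. This exceeds the average of $e_{\mathbb V}^2$ by at least $L^2\alpha^2/4$. ∎

Thus the remainder in Corollary 3.4(a), and the first two terms in (b), have optimal order. By (i), the remainder in (b) cannot decay faster than exponentially in $K/\mathscr K_N$, and the coefficient in the exponent cannot exceed $1$. Theorem 3.3 and (3.2) achieve every coefficient below $1$, since $\beta_\theta\to1$ as $\theta\to0$.

### Example 2: Polynomial Hamiltonians on a hypercube

Let $\omega$ be uniform on $D=(-1,1)^{2d}$, and let $\mathbb W$ consist of the polynomials of total degree at most $n$. Then $N=\binom{n+2d}{2d}-1$, and $\mathscr K_N$ has order $N^2$ (see Appendix B). For $N\le K\le N^2$, put

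$$
R(N,K)=\Big(\frac NK\Big)^2\Big(1+\log\min\Big\{\frac KN,\frac{N^2}K\Big\}\Big)^{2d-1}.
$$

**Theorem 4.2.** *(i) If $N\le K\le N^2$ and $0<\varepsilon\le1$, then*
$$
\mathcal E\le(1+\varepsilon)e_{\mathbb V}^2+4\tau^2+C_d\,\varepsilon^{-2}L^2R(N,K).
$$

*(ii) For each $\Lambda\ge1$ there is $c=c(d,\Lambda)>0$ with the following property. If $N\le K\le cN^2$, then for every method there is $H\in C_c^\infty(D)$ with $|\nabla H|\le L$ such that, with exact data,*
$$
\mathbb E\|\nabla H-\widehat{\mathbf f}\|^2\ge\Lambda\,e_{\mathbb V}^2+cL^2R(N,K).
$$

*Proof.* The proof is given in Appendix B. ∎

For instance, take $K\asymp N^{3/2}$. Then (1.2) fails, and a remainder of order $N/K$ equals $N^{-1/2}$. Theorem 4.2 shows that the optimal order is $N^{-1}(\log N)^{2d-1}$ and that truncated least squares attains it.

## 5. Conclusion

The accuracy of the truncated least squares reconstruction depends on how many directions the sample resolves poorly. A lower bound on the smallest eigenvalue of the Gram matrix is not needed. This yields an error estimate for every sample size, removes the logarithmic oversampling, and determines the optimal remainder for polynomial Hamiltonians below the stability threshold. A projection transfers the estimates to a system that is exactly Hamiltonian. As in [21], the bounds are in expectation, and noise in the observed states is not analyzed.

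## Appendix A. Proof of Theorem 3.3

Because the errors $\boldsymbol\tau_i$ are arbitrary, we need a bound that is uniform over $\mathbb V$. We obtain it from an auxiliary maximization problem whose solution changes little when one sample is replaced.

The use of replace-one stability follows Bousquet and Elisseeff [5]. The auxiliary problem draws on Gaussian perturbation of the coefficients [3], matrix barriers [4], and outlier removal [11].

### Step 1: Reduction to a uniform estimate

By scaling, assume $4L^2=1$. Write $\mathbf f=\nabla H$, and let $\langle g\rangle=K^{-1}\sum_ig(\mathbf x_i)$ denote the sample average. Set
$$
b=\frac2\theta\ge4,\qquad\varepsilon=\frac{5b\kappa}K\le\frac5{16},\qquad\gamma=\frac{128b}K,\qquad e_K^2=\min_{\mathbf v\in\mathbb V}\langle|\mathbf f-\mathbf v|^2\rangle .
$$
Then $\mathbb Ee_K^2\le e_{\mathbb V}^2$. Since $\mathbf T_L$ is the projection onto a ball that contains the values of $\mathbf f$,
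$$
|\mathbf f-\mathbf T_L(\mathbf v)|^2\le\min\{|\mathbf f-\mathbf v|^2,1\}. \tag{A.1}
$$
For $\eta\ge0$ define
$$
F_\eta=\sup_{\mathbf a\in\mathbb R^N}\Big(\int\min\{|\mathbf f-\Psi\mathbf a|^2,1\}\,d\omega-b\langle|\mathbf f-\Psi\mathbf a|^2\rangle-\eta|\mathbf a|^2\Big).
$$
We shall prove that, for every $\eta>0$,
$$
\mathbb EF_\eta\le(1+\varepsilon-b)\,\mathbb Ee_K^2+2\gamma\,\mathbb E\nu_\theta+\frac{64b}K\int_{k>\kappa}k\,d\omega. \tag{A.2}
$$
Almost surely $-b/4\le F_\eta\le1$, and $F_\eta\uparrow F_0$ as $\eta\downarrow0$. Hence (A.2) extends to $\eta=0$.

The sampled values of $\nabla\widetilde H$ are the orthogonal projection of $(\mathbf f(\mathbf x_i)+\mathbf J\boldsymbol\tau_i)_i$ onto the sampled values of $\mathbb V$. By the Pythagorean theorem,
$$
\langle|\mathbf f-\nabla\widetilde H|^2\rangle\le e_K^2+\frac1K\sum_i|\boldsymbol\tau_i|^2 .
$$
Together with (A.1), this gives $\mathcal E\le\mathbb EF_0+b\,\mathbb Ee_K^2+b\tau^2$. Inserting (A.2) and undoing the scaling yields (3.4).

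### Step 2: The auxiliary problem

Fix $\eta>0$. For $\mathbf c\in\mathbb R^N$ and a symmetric $N\times N$ matrix $\mathbf Y\succeq0$, define functions on $D$ by
$$
\mathbf r=\mathbf f-\Psi\mathbf c,\qquad z=\operatorname{tr}(\mathbf B\mathbf Y),\qquad q=|\mathbf r|^2+z .
$$
Let $\ell(s)=s$ for $0\le s\le1$ and $\ell(s)=1+\log s$ for $s>1$. We maximize
$$
\mathcal F(\mathbf c,\mathbf Y)=\int\ell(q)\,d\omega-b\langle q\rangle+\gamma\log\det(\mathbf I+\mathbf Y/\gamma)-\eta(|\mathbf c|^2+\operatorname{tr}\mathbf Y).
$$
We have $\int q\,d\omega\le\frac12+2|\mathbf c|^2+\operatorname{tr}\mathbf Y$, and both $\ell$ and the log-determinant grow sublinearly. Thus $\mathcal F\le C_\eta-\frac\eta2(|\mathbf c|^2+\operatorname{tr}\mathbf Y)$, with $C_\eta$ independent of the sample. Since $\mathcal F(0,0)\ge-b/4$, maximizers exist almost surely and lie in a fixed compact set. In particular, all expectations below are finite.

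For a maximizer $(\mathbf c,\mathbf Y)$, introduce a weight, a signed measure and a matrix:
$$
w=\ell'(q)=\min\{1,1/q\},\qquad\mu=\frac bK\sum_{i=1}^K\delta_{\mathbf x_i}-w\,\omega,\qquad\mathbf M=\eta\mathbf I+\int\mathbf B\,d\mu .
$$
Differentiation under the integral is justified because $\ell'$ is bounded and continuous. The first-order condition in $\mathbf Y$ is
$$
\Xi:=\mathbf M-(\mathbf I+\mathbf Y/\gamma)^{-1}\succeq0,\qquad\Xi\mathbf Y=0.
$$
The matrices $\Xi$ and $\mathbf Y$ commute. Diagonalizing them together gives
$$
\mathbf M\succ0,\qquad\mathbf Y=y(\mathbf M)\ \text{ with }\ y(m)=\gamma(1/m-1)_+,\qquad\mathbf M^{-1}\preceq\mathbf I+\mathbf Y/\gamma. \tag{A.3}
$$

The first-order condition in $\mathbf c$ says that $\mathbf c$ is a critical point of
$$
\mathcal Q(\mathbf a)=\int|\mathbf f-\Psi\mathbf a|^2d\mu+\eta|\mathbf a|^2 .
$$
Consequently,
$$
\mathcal Q(\mathbf a)=\mathcal Q(\mathbf c)+(\mathbf a-\mathbf c)^\top\mathbf M(\mathbf a-\mathbf c). \tag{A.4}
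$$
Put $g=wq+1-w$, so that $g\le\min\{q,2\}$. From $\min\{s,1\}\le ws+1-w$ and (A.4) we obtain
$$
F_\eta\le\int(1-w)\,d\omega-\mathcal Q(\mathbf c)\le\int g\,d\omega-\int wz\,d\omega-b\langle|\mathbf r|^2\rangle. \tag{A.5}
$$

Let $\mathbf P$ be the spectral projector of $\mathbf M$ for its eigenvalues below $1$, and put $p=\operatorname{tr}(\mathbf B\mathbf P)$. Since $\mathbf M\succeq b\mathbf A-\mathbf I$, every unit vector $\mathbf v$ in the range of $\mathbf P$ satisfies $\mathbf v^\top\mathbf A\mathbf v<2/b=\theta$. Hence $\operatorname{tr}\mathbf P\le\nu_\theta$, and
$$
\begin{aligned}
\int p\,d\omega+\langle p\rangle&=\operatorname{tr}\mathbf P+\operatorname{tr}(\mathbf A\mathbf P)\le\tfrac32\nu_\theta,\\
b\langle z\rangle-\int wz\,d\omega&=\operatorname{tr}(\mathbf M\mathbf Y)-\eta\operatorname{tr}\mathbf Y\le\gamma\nu_\theta .
\end{aligned}\tag{A.6}
$$

### Step 3: Replacing one sample

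Let $\mathbf x_0$ be a further independent draw from $\omega$. Primes will denote the objects of Step 2 for the sample $(\mathbf x_0,\mathbf x_2,\dots,\mathbf x_K)$. Put $\mathbf d=\mathbf c-\mathbf c'$ and
$$
Q_{\rm in}=q(\mathbf x_1)+q'(\mathbf x_0),\qquad Q_{\rm out}=q(\mathbf x_0)+q'(\mathbf x_1),\qquad\Delta=Q_{\rm out}-Q_{\rm in}.
$$
Define $Z_{\rm in}$ and $Z_{\rm out}$ in the same way from $z$ and $z'$.

Apply (A.4) to $\mathcal Q(\mathbf c')$ and to $\mathcal Q'(\mathbf c)$, and add. The terms in $\eta$ cancel, and we find
$$
\mathcal D:=\mathbf d^\top(\mathbf M+\mathbf M')\mathbf d+\operatorname{tr}\big[(\mathbf M'-\mathbf M)(\mathbf Y-\mathbf Y')\big]=\int(q-q')\,d(\mu'-\mu).
$$
The weight is a nonincreasing function of $q$, so
$$
\mathcal D=\frac bK\Delta+\int(q-q')(w-w')\,d\omega\le\frac bK\Delta. \tag{A.7}
$$

We next show that $\mathcal D$ controls $q-q'$ at every point. Let $(m_i,\mathbf v_i)$ and $(m_j',\mathbf v_j')$ be orthonormal eigensystems of $\mathbf M$ and $\mathbf M'$. Set
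$$
E_{ij}=\mathbf v_i^\top(\mathbf M'-\mathbf M)\mathbf v_j',\qquad B_{ij}=\mathbf v_i^\top\mathbf B\mathbf v_j',\qquad h_{ij}=\frac{y(m_i)-y(m_j')}{m_j'-m_i}\ge0,
$$
with $h_{ij}=0$ if $m_i=m_j'$. Then $\mathbf v_i^\top(\mathbf Y-\mathbf Y')\mathbf v_j'=h_{ij}E_{ij}$. The trace term in $\mathcal D$ is therefore $\mathcal D_0=\sum h_{ij}E_{ij}^2\ge0$, and $z-z'=\sum h_{ij}E_{ij}B_{ij}$.

We have $h_{ij}\le\gamma/(m_im_j')$, and $h_{ij}=0$ if both eigenvalues are at least $1$. Since $1/m\le1+y(m)/\gamma$, it follows that
$$
h_{ij}\le\frac{y(m_i)y(m_j')}\gamma+y(m_i)+y(m_j')+\gamma\big(1_{m_i<1}+1_{m_j'<1}\big).
$$
For the first term use $B_{ij}^2\le(\mathbf v_i^\top\mathbf B\mathbf v_i)(\mathbf v_j'^\top\mathbf B\mathbf v_j')$, and for the others use $\mathbf B^2\preceq k\mathbf B$. The Cauchy–Schwarz inequality gives
$$
(z-z')^2\le\mathcal D_0\sum_{i,j}h_{ij}B_{ij}^2\le\mathcal D_0\Big(\frac{zz'}\gamma+k(z+z')+\gamma k(p+p')\Big).
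$$
Moreover, $|\mathbf r|^2-|\mathbf r'|^2=-\mathbf r^\top\Psi\mathbf d-\mathbf r'^\top\Psi\mathbf d$, and (A.3) gives
$$
(\mathbf r^\top\Psi\mathbf d)^2\le(\mathbf d^\top\mathbf M'\mathbf d)\,|\mathbf r|^2\Big(k+\frac{z'}\gamma\Big),\qquad
(\mathbf r'^\top\Psi\mathbf d)^2\le(\mathbf d^\top\mathbf M\mathbf d)\,|\mathbf r'|^2\Big(k+\frac z\gamma\Big).
$$
Combining these three bounds by Cauchy–Schwarz, we obtain
$$
(q-q')^2\le\mathcal D\,\Gamma,\qquad\Gamma=k\,(q+q'+\gamma p+\gamma p')+\frac{qz'+q'z}\gamma. \tag{A.8}
$$

For two maximizers belonging to the same sample, the computation in (A.7) gives $\mathcal D\le0$. This forces $\mathbf c=\mathbf c'$ and $\mathbf Y=\mathbf Y'$. The maximizer is thus unique, and so it is a measurable, symmetric function of the sample.

By (A.7) and (A.8), we have $\Delta\ge0$ and
$$
\Delta^2\le2\mathcal D\big(\Gamma(\mathbf x_0)+\Gamma(\mathbf x_1)\big)\le\frac{2b}K\Delta\big(\Gamma(\mathbf x_0)+\Gamma(\mathbf x_1)\big).
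$$
Introduce
$$
\bar k=\max\{k(\mathbf x_0),k(\mathbf x_1)\},\qquad a=\frac{2b\bar k}K,\qquad\Pi=\sum_{i=0,1}(p+p')(\mathbf x_i),\qquad S=Q_{\rm in}+\gamma\Pi .
$$
Since $2b/(K\gamma)=1/64$, we conclude that
$$
Q_{\rm out}\le Q_{\rm in}+a(S+Q_{\rm out})+\tfrac1{64}\big(Q_{\rm out}Z_{\rm in}+Q_{\rm in}Z_{\rm out}\big). \tag{A.9}
$$

### Step 4: Truncation and averaging

Let $W_{\rm out}=(wz)(\mathbf x_0)+(w'z')(\mathbf x_1)$. We claim that
$$
g(\mathbf x_0)+g'(\mathbf x_1)\le(1+\varepsilon)Q_{\rm in}+\gamma\Pi+\tfrac18Z_{\rm in}+\tfrac12W_{\rm out}+32a\,1_{\bar k>\kappa}. \tag{A.10}
$$
The left side is at most $\min\{Q_{\rm out},4\}$, so the claim holds if $S\ge4$. It also holds if $a>1/8$, because then $\bar k>\theta K/32\ge\kappa$ and $32a>4$.

Suppose now that $S<4$ and $a\le1/8$. As $z\le q$ and $z'\le q'$, the last term of (A.9) is at most $Q_{\rm in}Q_{\rm out}/32\le Q_{\rm out}/8$. Hence $Q_{\rm out}\le\frac98S+\frac14Q_{\rm out}$, which gives $Q_{\rm out}\le\frac32S<6$. It follows that $w(\mathbf x_0)$ and $w'(\mathbf x_1)$ are at least $1/6$, and so $Z_{\rm out}\le6W_{\rm out}$. Substituting these bounds in (A.9) yields
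$$
Q_{\rm out}\le Q_{\rm in}+\tfrac52aS+\tfrac6{64}Z_{\rm in}+\tfrac{24}{64}W_{\rm out}.
$$
Finally, $\frac52aS\le\varepsilon Q_{\rm in}+10a1_{\bar k>\kappa}+\gamma\Pi$. This proves (A.10).

Exchanging $\mathbf x_0$ and $\mathbf x_1$ exchanges the primed and unprimed objects. The unprimed objects are independent of $\mathbf x_0$ and symmetric in $\mathbf x_1,\dots,\mathbf x_K$. Taking half the expectation of (A.10), and using (A.6), we get
$$
\mathbb E\!\int g\,d\omega\le(1+\varepsilon)\mathbb E\langle q\rangle+\tfrac18\mathbb E\langle z\rangle+\tfrac12\mathbb E\!\int wz\,d\omega+\tfrac32\gamma\,\mathbb E\nu_\theta+\frac{64b}K\int_{k>\kappa}k\,d\omega .
$$
Insert this in (A.5), and recall that $q=|\mathbf r|^2+z$. Since $1+\varepsilon+\frac18\le b/2$, the terms containing $z$ total at most
$$
\tfrac12\mathbb E\Big(b\langle z\rangle-\int wz\,d\omega\Big)\le\tfrac12\gamma\,\mathbb E\nu_\theta .
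$$
The terms containing $\mathbf r$ total $(1+\varepsilon-b)\mathbb E\langle|\mathbf r|^2\rangle$. This is at most $(1+\varepsilon-b)\mathbb Ee_K^2$, because the coefficient is negative. We have proved (A.2), and with it the theorem. ∎

## Appendix B. Proof of Theorem 4.2

Write $m=2d$. Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d$. Note that $N\asymp n^m$.

### Step 1: A graded mesh

For an integer $\sigma\ge0$, let $s=2^{\sigma+1}-1$ and $h=\pi/(2s)$. The intervals
$$
I_j=[\cos jh,\ \cos(j-1)h],\qquad1\le j\le s,
$$
partition $[0,1]$ and have lengths $|I_j|\asymp jh^2$. Assign to the box $Q=I_{j_1}\times\dots\times I_{j_m}$ the level $l=\sum_i\lfloor\log_2j_i\rfloor\in[0,m\sigma]$. A box of level $l$ has measure $\omega(Q)\asymp2^{l-2m\sigma}$. There are $2^lT(l)$ such boxes, where
$$
T(l)=\#\Big\{\mathbf a\in\{0,\dots,\sigma\}^m:\sum_ia_i=l\Big\}\asymp\big(1+\min\{l,m\sigma-l\}\big)^{m-1}. \tag{B.1}
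$$

To verify (B.1), assume by symmetry that $l\le m\sigma/2$. Clearly $1\le T(l)\le(l+1)^{m-1}$. Any integers $a_1,\dots,a_{m-1}$ within $l/m^2$ of $l/m$ extend to an admissible $\mathbf a$, which gives the lower bound.

### Step 2: The upper bound

The Legendre polynomials satisfy $|P_j|\le1$ and, for $j\ge1$, $\sqrt{1-x^2}\,P_j(x)^2\le2/(\pi j)$ [20, Theorem 7.3.3]. Hence
$$
k_n(x):=\sum_{j<n}(2j+1)P_j(x)^2\le\min\Big\{n^2,\frac{2n}{\sqrt{1-x^2}}\Big\}.
$$
Each component of a field in $\mathbb V$ has degree below $n$ in each variable. Enlarging the space can only increase $k$, so $k(\mathbf x)\le m\prod_ik_n(x_i)$. In particular, $\mathscr K_N\lesssim N^2$.

Choose $\sigma$ with $2^\sigma\le n<2^{\sigma+1}$. Then $k_n\lesssim n^2/j$ on $\pm I_j$. On a box of level $l$, and on its reflections in the coordinate hyperplanes, we have $k\lesssim2^{-l}N^2$. Each of these boxes has measure of order $2^l/N^2$. With $l_0=\log_2(N^2/K)$, it follows that
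$$
\int k\min\{1,k/K\}^2d\omega\lesssim\sum_l2^lT(l)\min\{1,2^{l_0-l}\}^2=\frac{N^2}K\sum_lT(l)\,2^{-|l-l_0|}.
$$
Since $m\sigma-l_0=\log_2(K/N)+O(1)$, (B.1) gives
$$
T(l)\lesssim\big(1+\log\min\{K/N,N^2/K\}\big)^{m-1}(1+|l-l_0|)^{m-1}.
$$
The integral is therefore $\lesssim KR(N,K)$. Part (i) follows from Corollary 3.4(c).

### Step 3: Bumps that are close to polynomials

Fix a nonzero $\chi\in C_c^\infty(-\frac14,\frac14)$ with $|\chi|\le1$. Put $t_j=(j-\frac12)h$, and define
$$
\beta_j(\cos t)=\chi\big((t-t_j)/h\big),\qquad0\le t\le\pi .
$$
This function is supported in the interior of $I_j$, and $\sin t\asymp jh$ on its support. Thus $|\beta_j|\le1$, $|\beta_j'|\lesssim|I_j|^{-1}$, and
$$
\int_{-1}^1|\beta_j^{(i)}|^2dx\asymp|I_j|^{1-2i},\qquad i=0,1. \tag{B.2}
$$

Let $0<\delta<1$. Band-limited functions are dense in the Schwartz space. Hence there are $B=B(\delta)\ge1$ and a real Schwartz function $\chi_B$, with Fourier transform supported in $[-B,B]$, such that
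$$
|(\chi-\chi_B)^{(i)}(y)|\le\delta(1+|y|)^{-2},\qquad i=0,1,2 .
$$
By Poisson summation,
$$
\pi_j(\cos t)=\sum_{l\in\mathbb Z}\sum_\pm\chi_B\big((\pm t+2\pi l-t_j)/h\big)
$$
defines an algebraic polynomial $\pi_j$ of degree at most $B/h\le Bs$. The same sum with $\chi$ in place of $\chi_B$ equals $\beta_j(\cos t)$.

Put $E(t)=(\beta_j-\pi_j)(\cos t)$ and $\varrho=1+|t-t_j|/h$. For $t\in[0,\pi]$, every point $\pm t+2\pi l$ lies at distance at least $|t-t_j|$ from $t_j$. If $|l|\ge2$, the distance is at least $\pi|l|$. Summation gives
$$
|E^{(i)}(t)|\lesssim\delta h^{-i}\varrho^{-2},\qquad i=0,1,2.
$$
Because $E'(0)=E'(\pi)=0$, we also have $|E'(t)|\lesssim\delta h^{-1}\min\{1,h^{-1}\sin t\}\varrho^{-2}$. Using $\sin t\le jh\varrho$ and $jh\lesssim(h+\sin t)\varrho$, we obtain
$$
E^2\sin t\lesssim\delta^2jh\,\varrho^{-3},\qquad\frac{|E'|^2}{\sin t}\lesssim\frac{\delta^2}{jh^3}\,\varrho^{-3}.
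$$
Integration in $t$ yields
$$
\int_{-1}^1|(\beta_j-\pi_j)^{(i)}|^2dx\lesssim\delta^2|I_j|^{1-2i},\qquad i=0,1. \tag{B.3}
$$

For a box $Q$, let
$$
H_Q(\mathbf x)=\min_i|I_{j_i}|\cdot\prod_{i=1}^m\beta_{j_i}(x_i).
$$
If $mBs\le n$, replacing each $\beta_{j_i}$ by $\pi_{j_i}$ produces an element of $\mathbb W$. Making these replacements one at a time and using (B.2) and (B.3), we find
$$
|\nabla H_Q|\le C_1,\qquad\|\nabla H_Q\|^2\asymp\omega(Q),\qquad\operatorname{dist}(\nabla H_Q,\mathbb V)^2\lesssim\delta^2\omega(Q). \tag{B.4}
$$
The constants here depend only on $d$.

This also shows that $\mathscr K_N\gtrsim N^2$. Indeed, for large $n$, take $\delta$ small and fixed, $s\asymp n$, and $Q$ of level zero. By (B.4), some $\mathbf v\in\mathbb V$ has a fixed fraction of its squared norm on $Q$. Since $|\mathbf v|^2\le\mathscr K_N\|\mathbf v\|^2$, we get $\mathscr K_N\gtrsim1/\omega(Q)\asymp N^2$.

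### Step 4: The lower bound

The number $\delta$ will be fixed below in terms of $d$ and $\Lambda$. Let $\sigma$ be the largest integer with $mBs\le n$. If $c$ is small enough, the assumption $N\le K\le cN^2$ forces $n$ to be large, so that $\sigma\ge0$. It also gives
$$
2^{m\sigma}\le(n/m)^m\le N\le K\le2^{2m\sigma}.
$$
Thus $l=\lfloor\log_2(2^{2m\sigma}/K)\rfloor$ lies in $[0,m\sigma]$.

The boxes of level $l$ have measure $\asymp1/K$, with constants independent of $\delta$, and this measure is at most $2^{-m}$. Each of them therefore contains no sample with probability $\gtrsim1$.

Take independent symmetric signs $\xi_Q$, and set
$$
H=\frac L{C_1}\sum_{Q\text{ of level }l}\xi_QH_Q .
$$
The supports are disjoint, so $H\in C_c^\infty(D)$ and $|\nabla H|\le L$.

Given the states, the sign of a box with no sample is independent of the data. The error of any method, averaged over the signs, is therefore at least $c_1L^2\sum_Q\omega(Q)$. By orthogonality of the signs and (B.4), the average of $e_{\mathbb V}^2$ is at most $C_2\delta^2L^2\sum_Q\omega(Q)$. The constants $c_1$ and $C_2$ depend only on $d$.

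Fix $\delta$ so that $\Lambda C_2\delta^2\le c_1/2$. For some choice of signs,
$$
\mathbb E\|\nabla H-\widehat{\mathbf f}\|^2-\Lambda e_{\mathbb V}^2\ge\frac{c_1}2L^2\sum_Q\omega(Q)\asymp L^2\,\frac{2^lT(l)}K .
$$
Finally, $l=\log_2(N^2/K)+O(1)$ and $m\sigma-l=\log_2(K/N)+O(1)$, with constants depending on $d$ and $\Lambda$. By (B.1), the right side is at least $c(d,\Lambda)L^2R(N,K)$. This proves part (ii). ∎
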